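\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
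\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Br}{\mathsf B}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}

\title{Self-checking diffusion sampling:\\ removing the horizon from error accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giapitzakis, Moitra, Risteski and Rohatgi showed that reverse diffusion with an $\eps$-accurate score preserves a bounded statistic $f$ up to error $O(\eps\sqrt{1+\log C_f}+\eps^2T)$, plus initialization error. Here $C_f$ is a Poincar\'e-type constant and $T$ is the horizon. In dimension $d$ the horizon must be of order $\log d$ even for simple targets, and we show that the standard sampler then does incur error $\eps^2\log d$.

We give a polynomial-time initialization procedure that replaces $T$ by $\tau+\log\log d$, where $\tau$ is the time needed for the noised target to reach Poincar\'e constant $2$. For targets with Poincar\'e constant $K$ and polynomially bounded second moment, the total variation error becomes $O(\eps\sqrt{1+\log K}+\eps^2\log\log d)$. This matches the information-theoretic rate for every $\eps$ once $K\ge\log d$, and for every $K$ once $\eps\le1/\log\log d$.

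The procedure tests the learned process against itself. Its analysis rests on an operator-norm bound for posterior covariances that needs only a Poincar\'e inequality, and not log-concavity.
\end{abstract}

\section{Introduction}

A diffusion model is trained to be accurate on average over noisy data, but at generation time it is evaluated along a trajectory of its own making. If that trajectory enters a region which the data rarely visit, the training guarantee says nothing about whether it will return. A longer trajectory has more opportunities for such an escape. We ask whether a sampler can spend extra computation to notice escapes and undo them, using nothing but the learned score.

\subsection{Background and main questions}

Let $p$ be a distribution on $\RR^d$ whose noised scores are known up to $L^2$ error $\eps$. Let $\wh p$ be the output law of the learned reverse SDE with horizon $T$ and initialization error $\eta_T$. The classical analysis compares path laws and gives $\TV(p,\wh p)\lesssim\eta_T+\eps\sqrt T$ \cite{CCL}. Giapitzakis, Moitra, Risteski and Rohatgi \cite[Theorems 1.2 and B.1]{GMRR} refined this. For every test statistic $f:\RR^d\to[0,1]$ they proved
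\begin{equation}\label{eq:source}
|\EE_{\wh p}f-\EE_pf|\le\eta_T+2\eps\sqrt{1+\log C_f}+\eps^2T,
\end{equation}
where $C_f\ge1$ measures the cost of transporting $p$ to its reweighting by $f$. If $p$ has Poincar\'e constant at most $K\ge1$, then $C_f\le K$ for all $f$, and \eqref{eq:source} bounds total variation.

The horizon is still present in the last term. Even for $p=\cN(0,2I_d)$, making $\eta_T$ small requires $T\gtrsim\log d$, so \eqref{eq:source} is vacuous once $\eps\gg1/\sqrt{\log d}$. On the other hand, the same paper shows that an inefficient estimator has error $O(\eps\sqrt{1+\log K})$ in every dimension, and that this is optimal for $K\le2^d$. This leaves two questions, the second of which is posed in \cite[Section 5]{GMRR}.

\medskip
\noindent\textbf{Question I.} Does the diffusion sampler actually incur the error $\eps^2T$?

\medskip
\noindent\textbf{Question II.} Can an efficient sampler reach the information-theoretic rate when $\eps^2T$ is the dominant term?

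\subsection{Our contributions}

We answer Question I affirmatively, and we answer Question II affirmatively up to an additive $\eps^2\log\log d$. In this overview we assume that $d\ge3$ and that $p$ has second moment $\poly(d)$. Let $p_t$ be the law of the forward process at time $t$, and let $\tau$ be any given time at which $p_\tau$ has Poincar\'e constant at most $2$. The least such time is called the \emph{time-to-isoperimetry} in \cite{GMRR}.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
There is an initialization procedure, running in time $\poly(d,1/\eps)$, after which the learned reverse SDE satisfies
\[
|\EE_{\wh p}f-\EE_pf|\lesssim\eps\sqrt{1+\log C_f}+\eps^2(\tau+\log\log d)
\]
simultaneously for all $[0,1]$-valued test statistics $f$.
\end{theorem}

The procedure produces a nearly exact sample from $p_{t_0}$ at time $t_0=\tau+O(\log\log d+\log(1/\eps))$. Only the interval $[0,t_0]$ is left to the ordinary sampler, and there we apply \eqref{eq:source}. The procedure runs in discrete time, and we also bound the cost of discretizing the final interval.

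\paragraph{Application to Poincar\'e targets.} If $p$ has Poincar\'e constant at most $K$, we may take $\tau=\frac12\log K$.

\begin{corollary}[Informal; see Corollary~\ref{cor:main}]\label{cor:intro}
Given $K$, a polynomial-time sampler achieves
\[
\TV(p,\wh p)\lesssim\eps\sqrt{1+\log K}+\eps^2\log\log d.
\]
In particular, $\TV(p,\wh p)\lesssim\eps\sqrt{\log(K+\log d)}$.
\end{corollary}

By the lower bound of \cite[Appendix C]{GMRR}, this is optimal for \emph{every} $\eps$ when $(\log d)^{\Omega(1)}\le K\le2^d$. The same conclusion follows from \eqref{eq:source} only when $K\ge d^{\Omega(1)}$. For constant $K$, the range in which the optimal error $O(\eps)$ is efficiently attained grows from $\eps\lesssim1/\log d$ to $\eps\lesssim1/\log\log d$.

\paragraph{High-level intuition for proofs.} From its current point, the sampler can simulate many short continuations of the learned process. If their law is within a small constant of the true law, a robust average of their endpoints estimates the drift far more accurately than the learned score does. The difficulty is to know when this is the case. We design a test with the following property: at a point that passes, the learned continuation is either very close to the true one or very far from it. The distance between them changes slowly along a trajectory. Hence a trajectory that starts close and keeps passing the test stays close.

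The test looks for directions in which the endpoints are too spread out. To see that it accepts the true process, we need the following fact, which may be useful elsewhere.

\begin{theorem}[Informal; see Theorem~\ref{thm:cov}]\label{thm:cov-intro}
Let $X$ have Poincar\'e constant $K$, and let $G$ be an independent standard Gaussian. If $\lambda K\le1/\operatorname{polylog}(d)$, then $\|\Cov(X\mid\sqrt\lambda X+G)\|_\op\lesssim K$ with high probability.
\end{theorem}

\paragraph{Limits of the standard sampler.} Changing the sampler is necessary: the last term of \eqref{eq:source} cannot be improved by a better analysis or a better choice of horizon.

\begin{proposition}[Informal; see Proposition~\ref{prop:lower}]\label{prop:lower-intro}
There are a centered Gaussian $p$ with Poincar\'e constant $2$ and an $\eps$-accurate score for which the learned reverse SDE with standard Gaussian initialization has $\TV(p,\wh p)\gtrsim\min\{1,\eps^2\log d\}$ for every horizon $T$.
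\end{proposition}

At $\eps=1/\sqrt{\log d}$, the standard sampler therefore has constant error on this instance, while ours has error $O(\eps)$.

\subsection{Related work}

\paragraph{Error accumulation in diffusion models.} The closest work is \cite{GMRR}, from which we take the setting, the constant $C_f$ and the analysis of the final interval. Their information-theoretic upper bound examines the first time a total variation distance crosses a threshold, and our continuity argument is similar in spirit. Horizon-free bounds are available under a log-Sobolev inequality if the score error is sub-Gaussian \cite{YW}, which is much stronger than an $L^2$ bound. Another line of work studies how many queries are needed when the \emph{time-integrated} score error is already small \cite{CCDR,XP,WZ}. We allow that error to be large, and we do not optimize the number of queries.

\paragraph{Sampling with a single inexact score.} An $L^2$-accurate score at one noise level does not suffice for Langevin dynamics \cite{Cao}, or for any other algorithm \cite{GTYZ}. Those examples corrupt the score in a region of small probability. Proposition~\ref{prop:lower-intro} uses the same mechanism, in the form of a Doob transform whose escape rate is exactly $\eps^2$.

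\paragraph{Consistency and self-correction.} Checking a program against itself goes back to \cite{BLR}. For diffusion models, the martingale property of the denoiser has been used as a training objective \cite{DDDD}, and round trips have been used as an empirical error signal \cite{Sch}. Backtracking provably mitigates the errors of imperfect verifiers \cite{Roh}. One half of our test checks the reciprocal property of a path law \cite{LRZ}. The other half adapts spectral filtering and resilience from robust statistics \cite{DKK,SCV}.

\paragraph{Posterior covariance and polynomial approximation.} For isotropic log-concave $X$, bounds like Theorem~\ref{thm:cov-intro} are central to stochastic localization \cite{Eld}, and hold for $\lambda\lesssim\log^{-2}d$ \cite[Theorem 52]{KL}. Those proofs use that the posteriors remain log-concave, whereas a Poincar\'e inequality need not pass to posteriors. Our proof instead uses polynomial approximation and a form of the classical Appell construction. Related polynomials appear in recent work on the KLS conjecture (see \cite{LZ}), and low-degree approximation is connected to localization schemes in \cite{CGMV}.

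\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:ov1} and~\ref{sec:ov2} explain the ideas behind Theorems~\ref{thm:intro} and~\ref{thm:cov-intro}, and Section~\ref{sec:conclusion} states what remains open. The proofs are in the appendices. Appendix~\ref{app:cov} proves the covariance bound, Appendix~\ref{app:test} analyzes the test, and Appendix~\ref{app:alg} builds the sampler. Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:tech} collects standard tools.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|U\|_s=(\EE|U|^s)^{1/s}$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. The Poincar\'e constant $C_P(\mu)$ is the least $K$ such that $\Var_\mu(g)\le K\EE_\mu|\nabla g|^2$ for all locally Lipschitz $g\in L^2(\mu)$.

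\subsection{Setting: the forward process and the learned score}

Let $(Z_t)$ be the Ornstein--Uhlenbeck process started from $p$. Its marginal $p_t$ is the law of $e^{-t}Z_0+\sqrt{1-e^{-2t}}\,G$, with $G\sim\gamma:=\cN(0,I_d)$ independent of $Z_0$. The learned reverse SDE with horizon $T$ and initialization $\nu$ is
\[
dY_u=\bigl(Y_u+2\wh s_{T-u}(Y_u)\bigr)\,du+\sqrt2\,dB_u,\qquad Y_0\sim\nu.
\]
Its output is $Y_T$, and its initialization error is $\eta_T=\TV(\nu,p_T)$.

\begin{assumption}\label{as:main}
For known $\eps\in(0,1]$ and $R\ge3$, we have $\EE_p|x|^2\le R^2$ and
\[
\EE_{p_t}|\wh s_t-\nabla\log p_t|^2\le\eps^2\qquad\text{for all }t>0.
\]
\end{assumption}

\begin{remark}[Finite horizons]
Suppose the score is given only on $(0,T)$, where $T\ge1$ satisfies the usual condition $e^{-2T}\KL(p\|\gamma)\le\eps^2$. Set $\wh s_t(x)=-x$ for $t\ge T$. The squared error there is the relative Fisher information of $p_t$, which is at most $2\KL(p\|\gamma)/(e^{2t}-1)\le3\eps^2$. So Assumption~\ref{as:main} holds up to a constant factor.
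\end{remark}

\subsection{Test statistics and conventions}

For $f:\RR^d\to[0,1]$ with positive variance, the constant from \cite{GMRR} is
\[
C_f:=\max\{1,C_P(p;f)\},\qquad C_P(p;f):=\sup_g\frac{\Cov_p(f,g)^2}{\Var_p(f)\,\EE_p|\nabla g|^2}\le C_P(p).
\]
When applying \eqref{eq:source} we adopt the qualitative conventions of \cite[Section 2.3]{GMRR}. Thus $p$ has a positive $C^1$ density, true and learned scores are continuous and uniformly Lipschitz in space, and test statistics are $C^2$ and uniformly continuous. Our initialization procedure needs only that $\wh s$ is measurable. Running times count real arithmetic operations, Gaussian draws and evaluations of $\wh s$.

\section{Technical overview I: testing the learned process}\label{sec:ov1}

Let $X\sim p_\tau$ and $\theta_u=uX+B_u$, where $B$ is a Brownian motion. Up to rescaling, increasing $u$ runs the reverse diffusion. For small $u$, multiplying $u$ by $L$ takes diffusion time about $\frac12\log L$. We proceed in $O(\log(d/\eps))$ such stages, with $L=\poly(\log d,1/\eps)$.

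Suppose the sampler is at position $x$ at time $s$, and fix later times $s\ll a\ll b$ separated by factors of at least $L$. Let $D$ be the total variation distance between the true and learned laws of the path from $(s,x)$ to time $b$. On average $D\lesssim\eps\sqrt{\log L}$, but at some points $D$ may be near $1$.

\paragraph{Repairing the drift.} Under the true law, the velocity $V=(\theta_b-x)/(b-s)$ has the true drift as its mean. By Theorem~\ref{thm:cov-intro}, it fluctuates by about $b^{-1/2}$ in each direction. If $D$ is below a small constant, robust mean estimation recovers the drift to about this accuracy from learned rollouts. A drift error matters over one stage only at the much larger scale $s^{-1/2}$. So it is enough to keep $D$ small.

\paragraph{A testable dichotomy (Appendix~\ref{app:test}).} The true path has two properties that we can test on the learned path. First, given its endpoint, it is a Brownian bridge. We test this by resampling the bridge and comparing likelihoods. Second, its velocity toward the endpoint is concentrated in every direction. We test this with a spectral filter.

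Together, these properties imply that conditioning the endpoint on an event of constant probability barely changes the law of the path up to time $a$. Now suppose the test passes and $D\le1/2$. Then the true and learned endpoint laws have a common part of mass at least $1/2$. Conditioned on this part, the two path laws nearly coincide, since both are bridges. Hence the unconditioned laws nearly coincide up to time $a$. After time $a$ the true path has mostly forgotten $x$, so the score errors it meets are of average size. We conclude that $D$ is in fact small.

\paragraph{Retrying without bias (Appendix~\ref{app:alg}).} With small steps, $D$ cannot jump from a small value to above $1/2$. We therefore test at every step and restart the stage after a failure. Restarts can double the density of the sample relative to the true marginal. The Poincar\'e inequality contracts this distortion by $O(L^{-1/2})$ during the next stage, so it does not compound.

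\section{Technical overview II: posterior covariance}\label{sec:ov2}

Let $C_P(X)\le1$, $Y=\sqrt\lambda X+G$ and $A=\Cov(X\mid Y)$. The bound $\EE A\preceq I$ controls each fixed direction, but the top eigenvector of $A$ depends on $Y$. We first allow directions that depend on $Y$ polynomially, and show that
\[
\EE\langle v(Y),Av(Y)\rangle\le4\,\EE|v(Y)|^2\qquad\text{whenever }\deg v\le1/(4\lambda).
\]
To prove this, we subtract from $\langle v(Y),X\rangle$ a polynomial in $Y$ that centers it for every value of $G$, and apply the Poincar\'e inequality in $X$. The derivative passing through $Y$ carries a factor $\sqrt\lambda$ and can be absorbed.

The same argument shows that posterior means are extremely close to low-degree polynomials in $Y$. We may then take $v$ to be, essentially, a column of $A^q$ with $q\ge\log d$. This compares $\EE\tr A^{2q+1}$ with $\EE\tr A^{2q}$, which bounds the operator norm.

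\section{Conclusion}\label{sec:conclusion}

The term $\eps^2T$ is a real loss for the standard sampler, but polynomial computation removes almost all of the part incurred after the time-to-isoperimetry. We have not closed the gap entirely. For $K=(\log d)^{o(1)}$ and $\eps\gg\sqrt{1+\log K}/\log\log d$, we do not know whether the information-theoretic rate is attainable in polynomial time. Our running time is also a polynomial of large degree, and it would be interesting to find a test that costs only a few extra trajectories.

\appendix

\section{Posterior covariance under a Poincar\'e inequality}\label{app:cov}

This appendix proves the formal version of Theorem~\ref{thm:cov-intro}. No learned score is involved.

\begin{theorem}\label{thm:cov}
Let $X$ be a random vector in $\RR^d$ with Poincar\'e constant at most $K$, and let $G\sim\gamma$ be independent of $X$. For every integer $q\ge\max\{2,\log d\}$ and every $0<\lambda\le c/(Kq^8)$,
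\[
\EE\bigl\|\Cov(X\mid\sqrt\lambda X+G)\bigr\|_\op^{2q}\le(CK)^{2q}.
\]
\end{theorem}

\paragraph{Setting for this section.} By translating and scaling, assume $\EE X=0$, $K=1$ and $\lambda\le1$. Put $Y=\sqrt\lambda X+G$, which has Poincar\'e constant at most $2$. Let $\cP_k$ be the polynomials of degree at most $k$, and let $\Pi_k$ be the orthogonal projection onto $\cP_k$ in $L^2(Y)$.

We use two standard facts. First, if $F(x,y)$ is a polynomial of degree at most $k$ in $y$, then conditioning on $X$ and expanding in Hermite polynomials gives
\begin{equation}\label{eq:bern}
\|\nabla_yF(X,Y)\|_2\le\sqrt k\,\|F(X,Y)\|_2.
\end{equation}
Second, under any law with Poincar\'e constant at most $2$, every locally Lipschitz $\psi\in L^2$ satisfies
\begin{equation}\label{eq:Ls}
\|\psi\|_s\le\|\psi\|_2+Cs\|\nabla\psi\|_s\qquad(s\ge2);
\end{equation}
see \cite[Section 2]{Mil}. In particular $\|X_i\|_s\lesssim s$ for each coordinate.

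\subsection{Polynomial approximation}

\begin{lemma}\label{lem:fiber}
Suppose $4\lambda k\le1$. Let $F(x,y)$ be smooth and a polynomial of degree at most $k$ in $y$, with $F(X,Y)$ and $\nabla_xF(X,Y)$ in $L^2$. Then some $\phi\in\cP_k$ satisfies
\[
\|F(X,Y)-\phi(Y)\|_2\le2\|\nabla_xF(X,Y)\|_2.
\]
\end{lemma}

\begin{proof}
The function $z\mapsto\EE F(X,\sqrt\lambda X+z)$ lies in $\cP_k$. The linear map $\phi\mapsto\EE\phi(\sqrt\lambda X+\cdot)$ preserves top-degree terms, so it is a bijection of $\cP_k$. We can therefore choose $\phi$ so that $H(x,y):=F(x,y)-\phi(y)$ satisfies $\EE H(X,\sqrt\lambda X+z)=0$ for every $z$. Apply the Poincar\'e inequality in $X$ for each $z$, and average over $z\sim\gamma$. With \eqref{eq:bern}, this gives
\[
\|H\|_2\le\|\nabla_xF+\sqrt\lambda\,\nabla_yH\|_2\le\|\nabla_xF\|_2+\sqrt{\lambda k}\,\|H\|_2.
\]
The claim follows since $\sqrt{\lambda k}\le1/2$.
\end{proof}

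For $f\in L^2(X)$, write $\bar f(Y)=\EE[f(X)\mid Y]$.

\begin{lemma}\label{lem:L2}
If $k\ge1$ and $4\lambda k\le1$, then $\|\bar f-\Pi_{k-1}\bar f\|_2\le(4\lambda k)^{k/2}\|f\|_2$.
\end{lemma}

\begin{proof}
Let $g=\bar f-\Pi_{k-1}\bar f$. Let $\He_j=(-1)^j\nabla^j\gamma/\gamma$ be the Hermite tensors, and put $a_j(x)=\EE[g(\sqrt\lambda x+G)\He_j(G)]$. These functions are smooth, and differentiating the Gaussian kernel gives $\nabla a_j=\sqrt\lambda\,a_{j+1}$. Define
\[
F_i(x,y)=\sum_{j=0}^i\frac1{j!}\bigl\langle a_j(x),\He_j(y-\sqrt\lambda x)\bigr\rangle.
\]
Given $X$, this is the projection of $g(Y)$ onto polynomials of degree at most $i$ in $G$. In particular $\|F_i\|_2^2=\sum_{j\le i}\|a_j\|_2^2/j!\le\|g\|_2^2$.

The derivative in $x$ telescopes: $\nabla_xF_i(X,Y)$ is $\sqrt\lambda/i!$ times the contraction of $a_{i+1}(X)$ with $\He_i(G)$. Hence, for $i<k$,
\[
\|\nabla_xF_i\|_2^2=\lambda\|a_{i+1}\|_2^2/i!\le\lambda k\|F_{i+1}\|_2^2.
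\]
For $i<k$ and $\phi\in\cP_i$ we also have $\EE[F_i\,\phi(Y)]=\EE[g(Y)\phi(Y)]=0$, so $\|F_i\|_2\le\|F_i-\phi\|_2$. Lemma~\ref{lem:fiber} now gives $\|F_i\|_2\le\sqrt{4\lambda k}\,\|F_{i+1}\|_2$. Iterating yields $\|F_0\|_2\le(4\lambda k)^{k/2}\|g\|_2$. Finally $F_0=\EE[g(Y)\mid X]$, so
\[
\|g\|_2^2=\EE[g(Y)f(X)]\le\|F_0\|_2\|f\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Lp}
If $s\ge2$, $k\ge1$ and $\lambda\le c/(sk)^2$, then $\|\bar f-\Pi_k\bar f\|_s\le3\cdot2^{-k/s}\|f\|_{2s}$.
\end{lemma}

\begin{proof}
Let $\phi\in\cP_j$ with $j\ge1$. Apply \eqref{eq:Ls} successively to $|\phi|,|\nabla\phi|,\dots$, and then use \eqref{eq:bern}:
\[
\|\phi\|_{2s}\le\sum_{i=0}^j(Cs)^i\|\nabla^i\phi\|_2\le(C's\sqrt j)^j\|\phi\|_2.
\]
Take $\phi=(\Pi_j-\Pi_{j-1})\bar f$ with $j\le k$. Lemma~\ref{lem:L2} gives $\|\phi\|_{2s}\le(2C'sj\sqrt\lambda)^j\|f\|_2\le2^{-j}\|f\|_2$. Summing over $j$ gives $\|\Pi_k\bar f\|_{2s}\le2\|f\|_2$.

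Thus $g=\bar f-\Pi_k\bar f$ satisfies $\|g\|_{2s}\le3\|f\|_{2s}$. It also satisfies $\|g\|_2\le2^{-k}\|f\|_2$, by Lemma~\ref{lem:L2}. H\"older's inequality in the form $\|g\|_s\le\|g\|_2^{1/(s-1)}\|g\|_{2s}^{1-1/(s-1)}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

Let $A=\EE[XX^\top\mid Y]-\EE[X\mid Y]\EE[X\mid Y]^\top$. Take $s=8q$ and $k=C_1q^3$ for a large integer $C_1$. The hypothesis on $\lambda$ allows us to use Lemma~\ref{lem:Lp}. Form $\wt A$ by applying $\Pi_k$ to each conditional expectation in the formula for $A$, so that the entries of $\wt A$ lie in $\cP_{2k}$.

Apply Lemma~\ref{lem:Lp} to the functions $x_i$ and $x_ix_j$. With $M=Cdq^2$, we get
\[
\|A\|_{4q},\ \|\wt A\|_{4q}\le M,\qquad\|\wt A-A\|_{4q}\le M2^{-k/s}.
\]
Put $E=\wt A^q-A^q=\sum_{i<q}\wt A^i(\wt A-A)A^{q-1-i}$. Since $M\le e^{Cq}$, H\"older's inequality gives
\[
\|E\|_4\le qM^q2^{-C_1q^2/8}\le1/M
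\]
when $C_1$ is large enough. Hence $\|E\|_2\le1$ and $\|A^{1/2}E\|_2\le1$.

Let $v$ be a column of $\wt A^q$. It has degree at most $2kq\le1/(4\lambda)$. Lemma~\ref{lem:fiber} with $F(x,y)=\langle v(y),x\rangle$ gives
\[
\EE\langle v,Av\rangle=\EE\Var(F\mid Y)\le4\,\EE|v|^2.
\]
Summing over columns gives $\|A^{1/2}\wt A^q\|_2\le2\|\wt A^q\|_2$, and therefore $\|A^{q+1/2}\|_2\le2\|A^q\|_2+3$. Squaring,
\[
\EE\tr A^{2q+1}\le8\,\EE\tr A^{2q}+18,
\]
and both sides are finite. Since $z^{2q+1}\ge9z^{2q}-9^{2q+1}$ for all $z\ge0$, it follows that $\EE\tr A^{2q}\le d\,9^{2q+1}+18\le C^{2q}$. \qed

\section{Testing the learned process}\label{app:test}

Here we construct the test described in Section~\ref{sec:ov1}. Its guarantee is Proposition~\ref{prop:test}. In this appendix and the next, Assumption~\ref{as:main} holds and $C_P(p_\tau)\le2$.

\paragraph{Parameters.} Let $\beta$ be the constant of Lemma~\ref{lem:robust}. We choose a small universal $\alpha>0$, then a small $c_0>0$, and then a large integer $N_0$. Constants hidden by $\lesssim$ in this appendix do not depend on these three choices. Set
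\[
N=\max\{N_0,\lceil d+R+1/\eps\rceil\},\qquad\ell=\log N,\qquad L=\lceil(\ell/\eps)^4\rceil,\qquad\delta=e^{-\ell^2/100}.
\]
Let $J$ be the least integer with $L^{J-1}\ge N^6$, and set
\[
\lambda_j=L^{j-J-7},\qquad h=\lambda_0^4.
\]
Then $J\le\ell$, $\lambda_0\le N^{-6}L^{-8}$ and $1/h=N^{O(1)}$. Except inside integrals, all times are multiples of $h$; note that $\sqrt h$ and every $\lambda_j$ are. A quantity is \emph{negligible} if it is at most $N^{O(1)}e^{-\Omega(\ell^2)}$. The analysis assumes
\begin{equation}\label{eq:small}
\eps^2\log L\le c_0.
\end{equation}

\paragraph{The localization process.} Let $X\sim p_\tau$, so that $\EE|X|^2\le N^2$. Let $\theta_u=uX+B_u$, with law $\rho_u$. Put $m_u(y)=\EE[X\mid\theta_u=y]$ and $A_u=\Cov(X\mid\theta_u)$. The process $\theta$ is Markov, and for a Brownian motion $W$ in its own filtration \cite{Eld,EM},
\begin{equation}\label{eq:SL}
d\theta_u=m_u(\theta_u)\,du+dW_u,\qquad dm_u(\theta_u)=A_u\,dW_u.
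\end{equation}
With $\varsigma_u=\sqrt{u(1+u)}$ and $t(u)=\tau+\frac12\log(1+1/u)$, we have $\theta_u/\varsigma_u\sim p_{t(u)}$. Tweedie's formula gives
\[
m_u(y)=y/u+\varsigma_u^{-1}\nabla\log p_{t(u)}(y/\varsigma_u).
\]
Define $\wh m_u(y)$ by substituting $\wh s$ in this formula and projecting onto the centered ball of radius $N^2$. The Poincar\'e inequality gives exponential concentration of $|X|$, so $\EE(|X|^2-N^4/2)_+$ is negligible. The projection therefore adds negligible error, and
\begin{equation}\label{eq:merr}
\|\wh m_u(\theta_u)-m_u(\theta_u)\|_2\le2\eps/\sqrt u\qquad(u\le1).
\end{equation}

\paragraph{Rollouts and discrepancy.} A \emph{state} is a pair $(s,x)$. Let $P_{s,x}$ be the law of the grid path $(\theta_u)_{u\ge s}$ given $\theta_s=x$. Let $\wh P_{s,x}$ be the law of the chain started at $(s,x)$ with steps $\theta_{u+h}\sim\cN(\theta_u+h\wh m_u(\theta_u),hI)$. We call a draw from $\wh P_{s,x}$ a \emph{rollout}. Define
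\[
D_j(s,x)=\text{the total variation distance between $P_{s,x}$ and $\wh P_{s,x}$ on $[s,\lambda_{j+3}]$}.
\]

\begin{lemma}\label{lem:avg}
For $0\le j\le J$ and $s\in[\lambda_j,\lambda_{j+3}]$, we have $\EE D_j(s,\theta_s)\le\alpha^6/2$.
\end{lemma}

\begin{proof}
Write $\underline v$ for $v$ rounded down to the grid. Since $m_v(\theta_v)$ is a martingale with second moment at most $N^2$,
\begin{equation}\label{eq:disc}
\int_0^1\EE|m_v(\theta_v)-m_{\underline v}(\theta_{\underline v})|^2\,dv\le hN^2.
\end{equation}
Girsanov's theorem and Pinsker's inequality, applied as in \cite{CCL}, give
\[
(\EE D_j(s,\theta_s))^2\le\frac14\int_s^{\lambda_{j+3}}\EE|m_v(\theta_v)-\wh m_{\underline v}(\theta_{\underline v})|^2\,dv\lesssim hN^2+\eps^2\log L,
\]
where we used \eqref{eq:merr} and \eqref{eq:disc}. Now apply \eqref{eq:small}.
\end{proof}

For the rest of this appendix fix a stage $0\le j<J$, and write
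\[
a=\lambda_{j+2},\qquad b=\lambda_{j+3},\qquad r=\frac\ell{\sqrt b},\qquad V_u=\frac{\theta_b-\theta_u}{b-u}.
\]
Paths end at time $b$. Under $P_{u,y}$, the velocity $V_u$ has mean $m_u(y)$. Our parameters satisfy
\begin{equation}\label{eq:params}
b\le\ell^{-20},\qquad r\sqrt a\le1/\ell\le\alpha^6,\qquad64hd^2r^2\le1.
\end{equation}

\subsection{Regular and typical states}

\begin{definition}
A state $(u,y)$ with $u\le a$ is \emph{regular} if, conditionally on $\theta_u=y$,
\[
\EE|X|^2\le N^4,\qquad\Cov(V_u)\preceq r^2I,\qquad\sup_{|\zeta|=1}\Pr\bigl[|\langle\zeta,V_u-m_u(y)\rangle|>r\bigr]\le\delta.
\]
\end{definition}

\begin{lemma}\label{lem:regular}
For each $u\in[\lambda_j,a]$, the state $(u,\theta_u)$ is regular except with negligible probability.
\end{lemma}

\begin{proof}
The first condition follows from Markov's inequality applied to $\EE[(|X|^2-N^4/2)_+\mid\theta_u]$. For the others, \eqref{eq:SL} gives
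\[
V_u-m_u(\theta_u)=\frac1{b-u}\int_u^b\bigl(I+(b-v)A_v\bigr)\,dW_v.
\]
Since $b\le\ell^{-20}$, Theorem~\ref{thm:cov} applies with $q=\lceil\ell^2\rceil$ to every $v\le b$. So for a universal $C_0$, the matrix $A'_v=A_v\one\{\|A_v\|_\op>C_0\}$ satisfies $\EE\|A'_v\|_\op^2\lesssim e^{-2\ell^2}$. Split the integral as $M+M'$, where $M'$ is the contribution of $A'_v$.

By It\^o's isometry and Markov's inequality, $\EE[|M'|^2\mid\theta_u]\le e^{-\ell^2}$ except with negligible probability. For a unit vector $\zeta$, the quadratic variation of $\langle\zeta,M\rangle$ is at most $(1+bC_0)^2/(b-u)\le8/b$. Given $\theta_u$, this variable therefore has variance at most $8/b$, and it exceeds $r/2$ in absolute value with probability at most $2e^{-\ell^2/64}$. The two remaining conditions follow.
\end{proof}

\begin{definition}
A state $(s,x)$ with $s\in[\lambda_j,\lambda_{j+1}]$ is \emph{typical} if the following hold under $P_{s,x}$.
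\begin{itemize}
\item[(T1)] With probability at least $1-\alpha^6$, all states $(u,\theta_u)$ with $s\le u\le a$ are regular. In particular, $(s,x)$ is regular.
\item[(T2)] $\EE D_j(a,\theta_a)\le\alpha^6$ and $\EE D_{j+1}(b,\theta_b)\le\alpha^6$.
\item[(T3)] If $s=\lambda_j$, then $\EE D_j(\lambda_{j+1},\theta_{\lambda_{j+1}})\le\alpha^6$.
\end{itemize}
A path on $[\lambda_j,\lambda_{j+1}]$ is \emph{typical} if all its states are typical and all its steps have length at most $h^{1/3}$.
\end{definition}

\begin{lemma}\label{lem:typical}
The true path is typical with probability at least $1-\ell/L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular}, Markov's inequality and a union bound, (T1) fails somewhere with negligible probability. Except with negligible probability, every step has length at most $hN^2+\sqrt hN\le h^{1/3}$.

Each conditional expectation in (T2) is a martingale in $s$. Its mean is at most $\alpha^6/2$ by Lemma~\ref{lem:avg}, and its variance at $s=\lambda_{j+1}$ is at most $3/L$ by Lemma~\ref{lem:corr}. By Kolmogorov's maximal inequality, it exceeds $\alpha^6$ somewhere with probability at most $12/(\alpha^{12}L)$. Chebyshev's inequality gives the same bound for (T3). The total is at most $\ell/L$ when $N_0$ is large.
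\end{proof}

\subsection{The test}

\begin{lemma}[Filter]\label{lem:filter}
There is a randomized $\poly(N)$-time procedure that takes a state $(u,y)$ with $u\le a$ and returns a center $\wt m$ and an explicit set $S$, contained in the ball of radius $2r\sqrt d$ about $\wt m$, with the following properties.
\begin{itemize}
\item[(i)] For every state, with probability at least $1-\delta$,
\[
\Sigma(S):=\EE_{\wh P_{u,y}}\bigl[\one\{V_u\in S\}(V_u-\wt m)(V_u-\wt m)^\top\bigr]\preceq7r^2I.
\]
\item[(ii)] Suppose $(u,y)$ is regular and $D_j(u,y)\le\beta$. Then $|\wt m-m_u(y)|\le r$ with probability at least $1-\delta$. Moreover, an independent $V_u$ drawn under $P_{u,y}$ lies outside $S$ with probability at most $6d\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Compute $\wt m$ by applying Lemma~\ref{lem:robust} to the velocities of independent rollouts. Start with $S$ equal to the whole ball, and repeat the following at most $4d$ times. Estimate $\Sigma(S)$ to within $r^2$ in operator norm using fresh rollouts. If the estimate is $\preceq6r^2I$, stop. Otherwise take a unit vector $\zeta$ on which its quadratic form exceeds $6r^2$, and intersect $S$ with the slab $\{v:|\langle\zeta,v-\wt m\rangle|\le2r\}$. The matrices being averaged have norm at most $4dr^2$, so $\poly(N)$ rollouts make all estimates accurate with probability $1-\delta$.

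On that event, each cut lowers $\langle\zeta,\Sigma(S)\zeta\rangle$ from above $5r^2$ to at most $4r^2$. Since $\Sigma(S)$ decreases in the semidefinite order, its trace drops by more than $r^2$. The initial trace is at most $4dr^2$, so the stopping condition is reached. This proves (i).

The first claim of (ii) is Lemma~\ref{lem:robust}. Suppose $|\wt m-m_u(y)|\le r$. By regularity, $V_u$ leaves each slab with probability at most $\delta$. Applying regularity to each coordinate, it leaves the ball with probability at most $d\delta$. A union bound finishes the proof.
\end{proof}

Let $\Br$ be the kernel that takes an endpoint $\theta_b$ and draws the grid Brownian bridge from $(s,x)$ to it. For a path law $\mu$, write $\mu^b$ for its endpoint law. Given $X$, the true path is a Brownian motion with constant drift, so
\begin{equation}\label{eq:recip}
P_{s,x}=P_{s,x}^b\Br.
\end{equation}
Relative to the driftless random walk, $\wh P_{s,x}$ has the computable density
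\[
\Lambda(\theta)=\exp\sum_{s\le u<b}\Bigl(\langle\wh m_u(\theta_u),\theta_{u+h}-\theta_u\rangle-\frac h2|\wh m_u(\theta_u)|^2\Bigr).
\]

\begin{definition}[Inconsistency]
Draw a rollout $\theta\sim\wh P_{s,x}$ and a fresh bridge $\theta'$ with the same endpoint. At each state $(u,\theta_u)$ with $s\le u<a$, run the filter with independent randomness to obtain a set $S_u$. Define
\[
\Gamma(s,x)=\EE\Bigl(1-\frac{\Lambda(\theta')}{\Lambda(\theta)}\Bigr)_++\Pr\bigl[V_u\notin S_u\text{ for some }s\le u<a\bigr],
\]
where $V_u$ is computed from $\theta$.
\end{definition}

Repeating this experiment estimates $\Gamma(s,x)$ to within $\alpha^6$, with failure probability $\delta$, in time $\poly(N)$.

\begin{proposition}\label{prop:test}
Let $(s,x)$ be typical. Then $\Gamma(s,x)\lesssim D_j(s,x)+\alpha^6$. Conversely,
\[
D_j(s,x)\le1/2\quad\Longrightarrow\quad D_j(s,x)\lesssim\Gamma(s,x)+\alpha^6.
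\]
\end{proposition}

The converse rests on the next lemma. Write $\TV_{\le a}$ for the total variation distance between path laws restricted to $[s,a]$.

\begin{lemma}[The endpoint says little about the early path]\label{lem:endpoint}
Let $\mu$ be a Markov law, with positive density, on grid paths from $(s,x)$ to time $b$. For $s\le u<a$, let $\wt m_u$ and $S_u$ be functions of $\theta_u$, with $S_u$ inside the ball of radius $2r\sqrt d$ about $\wt m_u$. Suppose that
\begin{gather*}
\EE_\mu\bigl[\one\{V_u\in S_u\}(V_u-\wt m_u)(V_u-\wt m_u)^\top\bigm|\theta_u\bigr]\preceq7r^2I\quad\text{for all such }u,\\
\mu(V_u\notin S_u\text{ for some such }u)\le\eta,\qquad\TV(\mu,\mu^b\Br)\le\eta.
\end{gather*}
Then every probability measure $\pi\le2\mu^b$ satisfies $\TV_{\le a}(\pi\Br,\mu)\lesssim\eta+r\sqrt a$.
\end{lemma}

\begin{proof}
Let $Q=\mu^b\Br$. Let $\cF_u$ be generated by the path up to time $u$, and let $\cH_u$ be generated by $\cF_u$ and $\theta_b$. Let $\sigma$ be the first $u<a$ at which either $V_u\notin S_u$ or the density $dQ/d\mu$ on $\cH_u$ exceeds $2$. Put $\sigma=a$ if there is no such time.

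The first kind of event occurs with $Q$-probability at most $2\eta$. The event $E$ that the density ever exceeds $2$ satisfies $Q(E)\ge2\mu(E)\ge2Q(E)-2\eta$, so $Q(E)\le2\eta$. Since $\pi\Br\le2Q$, we obtain $\pi\Br(\sigma<a)\le8\eta$.

Under $\pi\Br$, given $\cH_u$, the next increment has law $\cN(hV_u,h_uI)$, where $h_u=h(1-h/(b-u))\ge h/2$. Let $\nu$ be the Markov law on $[s,a]$ with increments $\cN(h\wt m_u,h_uI)$. Let $\nu'$ draw $\theta_b\sim\pi$, follow the bridge until time $\sigma$, and then use the transitions of $\nu$ until time $a$. Then $\TV_{\le a}(\nu',\pi\Br)\le8\eta$. Under $\nu'$, the increment given $\cH_u$ has law
\[
\cN\bigl(h(\wt m_u+\xi_u),h_uI\bigr),\qquad\xi_u=(V_u-\wt m_u)\one\{u<\sigma\},\qquad|\xi_u|^2\le4dr^2.
\]

Let $\bar\xi_u=\EE_{\nu'}[\xi_u\mid\cF_u]$, and let $\zeta_u$ be an $\cF_u$-measurable unit vector parallel to it. On $\cH_u$, restricted to $\{u<\sigma\}$, we have $\nu'=\pi\Br\le2Q\le4\mu$. Therefore
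\[
\EE_{\nu'}|\bar\xi_u|^2\le\EE_{\nu'}\langle\zeta_u,\xi_u\rangle^2\le4\,\EE_\mu\bigl[\one\{V_u\in S_u\}\langle\zeta_u,V_u-\wt m_u\rangle^2\bigr]\le28r^2.
\]
Given only $\cF_u$, the increment under $\nu'$ is a mixture of Gaussians. Let $\xi,\xi'$ be conditionally independent copies of $\xi_u$. The $\chi^2$-divergence of this mixture from the increment under $\nu$ is
\[
\EE\bigl[e^{h^2\langle\xi,\xi'\rangle/h_u}\bigm|\cF_u\bigr]-1\le2h|\bar\xi_u|^2+64h^2d^2r^4,
\]
where we used $e^z\le1+z+z^2$ for $|z|\le1$. By the chain rule and \eqref{eq:params}, the path laws on $[s,a]$ satisfy $\KL(\nu'\|\nu)\le57ar^2$. Hence $\TV_{\le a}(\pi\Br,\nu)\lesssim\eta+r\sqrt a$.

The law $\nu$ does not depend on $\pi$. Apply this bound to both $\pi$ and $\mu^b$, and use $\TV(\mu,Q)\le\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
We drop $(s,x)$ from the notation. Let $\Gamma_1$ be the first term of $\Gamma$. The pair $(\theta,\theta')$ has density $\Lambda(\theta)$ with respect to an exchangeable law, so $\Gamma_1$ is the total variation distance between the laws of $(\theta,\theta')$ and $(\theta',\theta)$. If $\theta$ were drawn from $P$, the pair would be exchangeable by \eqref{eq:recip}. Therefore
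\begin{equation}\label{eq:gamma1}
\TV(\wh P,\wh P^b\Br)\le\Gamma_1\le2D_j.
\end{equation}

\emph{Upper bound on $\Gamma$.} Replacing $\wh P$ by $P$ as the law of $\theta$ changes the second term of $\Gamma$ by at most $D_j$. By (T1) and Lemma~\ref{lem:split}, with $P$-probability at least $1-\alpha^6-2D_j/\beta$, every state before time $a$ is regular and has discrepancy at most $\beta$. By Lemma~\ref{lem:filter}(ii), the probability that $V_u\notin S_u$ at any such state is negligible. So $\Gamma\lesssim D_j+\alpha^6$.

\emph{The converse.} We check that Lemma~\ref{lem:endpoint} applies to both $\wh P$ and $P$ with $\eta=\Gamma+2\alpha^6$.

For $\wh P$, replace the filter's set by the empty set whenever conclusion (i) of Lemma~\ref{lem:filter} fails. This increases the second term of $\Gamma$ negligibly. The filters use one independent random seed per time $u$. By averaging, we can fix these seeds so that the $\wh P$-probability that some $V_u\notin S_u$ is at most $\eta$. The centers and sets are then functions of the state, and \eqref{eq:gamma1} supplies the last hypothesis.

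For $P$, take $\wt m_u=m_u(\theta_u)$. Let $S_u$ be the whole ball at regular states and the empty set elsewhere. The hypotheses follow from regularity, (T1) and \eqref{eq:recip}.

If $D_j\le1/2$, the measure $\min\{P^b,\wh P^b\}$ has mass at least $1/2$. Its normalization $\pi$ is at most $2P^b$ and at most $2\wh P^b$. Comparing both laws with $\pi\Br$, and using \eqref{eq:params}, gives $\TV_{\le a}(P,\wh P)\lesssim\Gamma+\alpha^6$. Finally, Lemma~\ref{lem:split} and (T2) give $D_j\le\TV_{\le a}(P,\wh P)+\alpha^6$.
\end{proof}

\subsection{Continuity of the discrepancy}

\begin{lemma}\label{lem:cont}
If $(s,x)$ and $(s+h,x')$ are consecutive states of a typical path, then
\[
|D_j(s,x)-D_j(s+h,x')|\le1/4.
\]
\end{lemma}

\begin{proof}
Put $u=s+\sqrt h$. From a regular state, both the true and the learned drift have second moment at most $N^4$. By Girsanov's theorem and Pinsker's inequality, both path laws up to time $u$ are within $N^2h^{1/4}$ of the driftless walk.

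By Lemma~\ref{lem:split}, the two discrepancies are therefore within $3N^2h^{1/4}$ of the averages of $D_j(u,\cdot)$ under $\cN(x,\sqrt hI)$ and $\cN(x',(\sqrt h-h)I)$, respectively. Since $|x-x'|\le h^{1/3}$, these Gaussians are at total variation distance $O(h^{1/12}+\sqrt{dh})$. The claim follows from $h\le N^{-24}$.
\end{proof}

\section{The self-checking sampler}\label{app:alg}

We now prove Theorem~\ref{thm:intro} and Corollary~\ref{cor:intro} in the following forms.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} holds and $C_P(p_\tau)\le2$. Given $\tau$, the algorithm below runs in time $\poly(d,R,1/\eps)$ and outputs a point with some law $\nu$. There is a deterministic, explicit time $t_0\le\tau+C\log(\log(d+R)/\eps)$ for which the following hold.
\begin{itemize}
\item[(i)] If $\eps^2\log(\log(d+R)/\eps)\le c$, then $\TV(\nu,p_{t_0})\le\eps$.
\item[(ii)] Let $\wh p$ be the output law of the learned reverse SDE with horizon $t_0$ and initialization $\nu$. For every test statistic $f:\RR^d\to[0,1]$ with positive variance,
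\[
|\EE_{\wh p}f-\EE_pf|\lesssim\eps\sqrt{1+\log C_f}+\eps^2\bigl(\tau+\log\log(d+R)\bigr).
\]
\item[(iii)] If $\EE_p|\nabla\log p|^2\le\mathcal I$, then (ii) remains true with the SDE replaced by $\lceil e^{2t_0}\mathcal I/\eps^2\rceil$ Euler steps.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{as:main} holds, $C_P(p)\le K$ with $K\ge1$, and $\EE_p|\nabla\log p|^2\le\mathcal I$. There is a sampler running in time $\poly(d,R,K,\mathcal I,1/\eps)$ with
\[
\TV(p,\wh p)\lesssim\eps\sqrt{1+\log K}+\eps^2\log\log(d+R).
\]
In particular, $\TV(p,\wh p)\lesssim\eps\sqrt{\log(K+\log(d+R))}$.
\end{corollary}

The bound $\mathcal I$ serves only to discretize the last interval. Without it, one can as usual target $p_t$ for a small $t>0$, whose Fisher information is at most $d/(1-e^{-2t})$.

\paragraph{The algorithm.} An \emph{attempt} at stage $j$ starts from a state $(\lambda_j,x)$ and does the following at each state $(u,y)$ that it reaches.
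\begin{enumerate}
\item Compute an estimate $\wh\Gamma$ of $\Gamma(u,y)$. Abort if $\wh\Gamma>\alpha$.
\item If $u=\lambda_{j+1}$, return $y$ if $\wh\Gamma\le\alpha^4$, and abort otherwise.
\item If $u<\lambda_{j+1}$, run the filter at $(u,y)$ to get a center $\wt m$. Move to $(u+h,y')$, where $y'\sim\cN(y+h\wt m,hI)$.
\end{enumerate}
The algorithm draws $x_0\sim\cN(0,\lambda_0I)$. For $j=0,\dots,J-1$, it makes up to $\lceil\ell^2\rceil$ independent attempts from $(\lambda_j,x_j)$ and lets $x_{j+1}$ be the first point returned. If all of them abort, it halts with output $0$. After the last stage it draws
\begin{equation}\label{eq:renoise}
x'\sim\cN\bigl(x_J/L,\ \lambda_{J-1}(1-1/L)I\bigr)
\end{equation}
and outputs $x'/\varsigma_{\lambda_{J-1}}$. We set $t_0=t(\lambda_{J-1})=\tau+\frac12\log(1+L^8)$.

Rollouts use only $\wh m$, so there is no recursion, and the running time is $\poly(N)$. Since $\log L\lesssim\log(\log(d+R)/\eps)$, the bound on $t_0$ holds, and the hypothesis of (i) implies \eqref{eq:small}.

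\subsection{Analysis of one stage}

Let $\cG_j=\{x:D_j(\lambda_j,x)\le\alpha^3\}$. Let $\mathsf P_j(x,\cdot)$ be the law of $\theta_{\lambda_{j+1}}$ given $\theta_{\lambda_j}=x$.

\begin{lemma}\label{lem:stage}
Assume \eqref{eq:small}. There is a function $e_j:\RR^d\to[0,1]$ with $\EE e_j(\theta_{\lambda_j})\le2\ell/L$ for which the following holds. For every $x\in\cG_j$, the law of $x_{j+1}$ given $x_j=x$ dominates a measure $\mathsf K_j(x,\cdot)$ that is concentrated on $\cG_{j+1}$ and satisfies
\[
\mathsf K_j(x,\cdot)\le2\mathsf P_j(x,\cdot),\qquad\mathsf K_j(x,\RR^d)\ge1-10e_j(x)-2^{-\ell^2}.
\]
\end{lemma}

\begin{proof}
\emph{An auxiliary run.} Couple an attempt with a run that uses the same randomness but differs in two ways. It replaces $\wt m$ by $m_u(y)$ whenever $|\wt m-m_u(y)|>r$, and it continues to time $\lambda_{j+1}$ whatever the tests say.

Each of its steps has KL divergence at most $hr^2/2$ from the Euler step with exact drift. By Pinsker's inequality, its path law is within $r\sqrt{\lambda_{j+1}}/2=\ell/(2L)$ of the exact-drift Euler chain. By \eqref{eq:disc}, that chain is within $N\sqrt h$ of $P_{\lambda_j,x}$ on average over $x\sim\rho_{\lambda_j}$.

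Let $\mathcal E$ be the event that, in the auxiliary run,
\begin{itemize}
\item the path is typical;
\item every estimate $\wh\Gamma$ is within $\alpha^6$ of $\Gamma$;
\item at every regular state with $D_j\le\beta$, the center computed in step 3 is within $r$ of $m_u(y)$.
\end{itemize}
The last two conditions fail with probability at most some negligible $\delta'$. Define
\[
e_j(x)=\min\bigl\{1,\ \TV(\text{auxiliary path},P_{\lambda_j,x})+P_{\lambda_j,x}(\text{path not typical})+\delta'\bigr\},
\]
with paths restricted to $[\lambda_j,\lambda_{j+1}]$. Then $\Pr(\mathcal E^c)\le e_j(x)$, and Lemma~\ref{lem:typical} gives $\EE e_j(\theta_{\lambda_j})\le2\ell/L$. If $e_j(x)>1/10$ we may take $\mathsf K_j(x,\cdot)=0$. So assume $e_j(x)\le1/10$, which implies that $(\lambda_j,x)$ is typical.

\emph{On $\mathcal E$, the two runs agree until the attempt ends.} We show by induction that each state reached by the attempt is shared by both runs and has $D_j\le1/2$. This holds initially since $x\in\cG_j$. If the attempt does not abort at such a state, then $\Gamma\le2\alpha$ there. Proposition~\ref{prop:test} gives $D_j\le C\alpha\le\beta\le1/4$. So the center is not replaced, and both runs take the same step. By Lemma~\ref{lem:cont}, the next state has $D_j\le1/2$.

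\emph{On $\mathcal E$, a returned point $y$ lies in $\cG_{j+1}$.} The stricter threshold in step 2 and Proposition~\ref{prop:test} give $D_j(\lambda_{j+1},y)\le C\alpha^4$. By (T2) and Lemma~\ref{lem:split} at time $b$,
\[
D_{j+1}(\lambda_{j+1},y)\le C\alpha^4+\alpha^6\le\alpha^3.
\]

\emph{An attempt succeeds with probability at least $1/2$.} Under $P_{\lambda_j,x}$, Lemma~\ref{lem:split} shows that $D_j\le\alpha^2$ along the whole path with probability at least $1-2\alpha$. By (T3), the last state has $D_j\le\alpha^5$ with probability at least $1-\alpha$. If the auxiliary path has both properties and $\mathcal E$ holds, then the first part of Proposition~\ref{prop:test} shows that every test passes. This has probability at least $1-3\alpha-2e_j(x)\ge1/2$.

\emph{Conclusion.} Let $O$ be the sub-probability law of the point returned by one attempt. Discard the contribution of $\mathcal E^c$. What remains is concentrated on $\cG_{j+1}$ and is dominated by the endpoint law of the auxiliary run. Now take its minimum with $\mathsf P_j(x,\cdot)$. The result is a measure $O'\le O$ that has lost mass at most $2e_j(x)$.

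The sub-probability law of $x_{j+1}$ is $\kappa O$ for some $\kappa\le2$, and it has mass at least $1-2^{-\ell^2}$. Take $\mathsf K_j(x,\cdot)=\kappa O'$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), we construct functions $g_j\ge0$, vanishing outside $\cG_j$, such that $g_j\rho_{\lambda_j}$ is dominated by the law of $x_j$ and $\|g_j(\theta_{\lambda_j})\|_2\le4$.

From a regular state at time $\lambda_0$, both the true and the learned path laws up to time $\lambda_3$ are within $N^2\sqrt{\lambda_3}\le1/N$ of the driftless walk. So $\cG_0$ contains all regular points. Also $\TV(\cN(0,\lambda_0I),\rho_{\lambda_0})\le N\sqrt{\lambda_0}\le N^{-2}$. Let $g_0\rho_{\lambda_0}$ be the minimum of these two laws, restricted to $\cG_0$. Then $g_0\le1$, and the mass of this measure is at least $1-2N^{-2}$.

Given $g_j$, define $g_{j+1}\rho_{\lambda_{j+1}}=(g_j\rho_{\lambda_j})\mathsf K_j$. By Lemma~\ref{lem:stage}, $g_{j+1}(\theta_{\lambda_{j+1}})\le2\,\EE[g_j(\theta_{\lambda_j})\mid\theta_{\lambda_{j+1}}]$. Since $\EE g_j\le1$, Lemma~\ref{lem:corr} gives
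\[
\|g_{j+1}\|_2\le2\bigl(1+4\sqrt{3/L}\bigr)\le4.
\]
By Cauchy--Schwarz, the mass lost in this stage is at most
\[
10\,\EE[g_je_j]+2^{-\ell^2}\le40\sqrt{2\ell/L}+2^{-\ell^2}.
\]
Summing over $J\le\ell$ stages gives $1-\EE g_J\lesssim N^{-2}+\ell^{3/2}/\sqrt L$.

The kernel \eqref{eq:renoise} is the law of $\theta_{\lambda_{J-1}}$ given $\theta_{\lambda_J}$. So the law of $x'$ dominates the measure with density $\EE[g_J(\theta_{\lambda_J})\mid\theta_{\lambda_{J-1}}]$ relative to $\rho_{\lambda_{J-1}}$. By Lemma~\ref{lem:corr}, this density is within $4\sqrt{3/L}$ of the constant $\EE g_J$ in $L^2$. Therefore
\[
\TV(\nu,p_{t_0})\le1-\EE g_J+4\sqrt{3/L}\lesssim N^{-2}+\eps^2/\sqrt\ell,
\]
with a constant independent of $N_0$. This is at most $\eps$ when $N_0$ is large, which proves (i).

If the hypothesis of (i) holds, then (ii) follows from \eqref{eq:source} with horizon $t_0$, using $\eps^2\log(1/\eps)\le\eps$. If it fails, then $\eps+\eps^2\log\log(d+R)\ge c$, and (ii) is trivial. Part (iii) follows in the same way from Lemma~\ref{lem:euler}.
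\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Poincar\'e constants are subadditive under convolution, so $C_P(p_t)\le e^{-2t}K+1$. Apply Theorem~\ref{thm:main}(iii) with $\tau=\frac12\log K$, use $C_f\le K$, and take the supremum over smooth compactly supported $f$. Total variation is at most $1$, and $\min\{1,z^2\}\le z$ for $z\ge0$. So the term $\eps^2\log K$ is absorbed by $\eps\sqrt{\log K}$. The same observation gives the last claim.
\end{proof}

\section{The lower bound for the standard sampler}\label{app:lower}

The following is the formal version of Proposition~\ref{prop:lower-intro}.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $\eps\in(0,1]$ and $p=\cN(0,\operatorname{diag}(1,2,\dots,2))$. There are a Lipschitz score estimate, with $L^2(p_t)$ error $\eps$ at every time, and a test statistic $f:\RR^d\to[0,1]$ with the following property. For every $T>0$, the learned reverse SDE initialized at $\gamma$ satisfies
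\[
\EE_pf-\EE_{\wh p}f\ge\frac{1-e^{-\eps^2T}}{\sqrt2}\qquad\text{and}\qquad\TV(p,\wh p)\gtrsim\min\{1,\eps^2\log d\}.
\]
\end{proposition}

\paragraph{Construction.} Put $\kappa=\eps^2$. Let $S>0$ have density proportional to $s^{\kappa-1}e^{-s^2/2}$, and define
\[
H(x)=\EE\cosh(Sx),\qquad\psi=H'/H.
\]
Take $\wh s_t(x)=\nabla\log p_t(x)+(\psi(x_1),0,\dots,0)$ and $f(x)=1/H(x_1)$.

\begin{proof}
Integration by parts in $s$ gives $H''-xH'=\kappa H$, or equivalently
\begin{equation}\label{eq:riccati}
\psi'-x\psi+\psi^2=\kappa.
\end{equation}
The derivative $\psi'(x)$ is the variance of the law on $\RR$ with density proportional to $|s|^{\kappa-1}e^{-(s-x)^2/2}$. It is continuous and tends to $1$ as $|x|\to\infty$, so $\psi$ is Lipschitz. The first coordinate of $p_t$ is standard Gaussian for every $t$. Averaging \eqref{eq:riccati} under this law gives $\EE\psi^2=\kappa$, which is the claimed score error.

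Since $\EE S^{2k}=\kappa(\kappa+2)\cdots(\kappa+2k-2)\le(2k-1)!!$, we have $1\le H(x)\le e^{x^2/2}$. Thus $0\le f\le1$ and $\EE_pf\ge1/\sqrt2$. The first coordinate of the learned SDE has generator $g\mapsto g''+(2\psi-x)g'$. By \eqref{eq:riccati}, this generator maps $1/H$ to $-\kappa/H$. Hence $\EE_{\wh p}f=e^{-\kappa T}\EE_pf$. This proves the first inequality, and also the second when $T\ge\frac18\log d$.

Now let $T<\frac18\log d$. The other coordinates evolve as independent centered Gaussians. At reverse time $u$ their correct variance is $v_u=1+e^{-2(T-u)}\in[1,2]$. Their actual variance is $v_u-\Delta_u$, where
\[
\Delta_0=e^{-2T},\qquad\Delta_u'=2(1-2/v_u)\Delta_u.
\]
So $d^{-1/2}\le e^{-4T}\le\Delta_T\le1$. The laws $\cN(0,2I_{d-1})$ and $\cN(0,(2-\Delta_T)I_{d-1})$ are at total variation distance $\gtrsim\min\{1,\Delta_T\sqrt{d-1}\}\gtrsim1$ \cite{DMR}.
\end{proof}

\section{Technical lemmas}\label{app:tech}

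\subsection{Basic probability}

\begin{lemma}\label{lem:split}
Let $P,Q$ be laws of finite Markov chains with a common starting point, and let $\sigma$ be a stopping time. Let $d_\sigma$ be the total variation distance between the laws of the paths stopped at $\sigma$. Let $D(u)$ be the distance between the two continuation laws from the state at time $u$. Then
\[
|\TV(P,Q)-\EE_PD(\sigma)|\le d_\sigma.
\]
Consequently, $P(\max_uD(u)>z)\le2\TV(P,Q)/z$ for every $z>0$.
\end{lemma}

\begin{proof}
The law that follows $P$ until $\sigma$ and $Q$ afterwards is at distance $\EE_PD(\sigma)$ from $P$ and at distance $d_\sigma$ from $Q$. The first claim is thus the triangle inequality. For the second, stop when $D(u)$ first exceeds $z$, and use $d_\sigma\le\TV(P,Q)$.
\end{proof}

The next lemma is a form of the known $\chi^2$-contraction of the Gaussian channel under a Poincar\'e inequality \cite{CCSW}.

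\begin{lemma}\label{lem:corr}
Let $\theta$ be as in Appendix~\ref{app:test}, and let $0<s<u\le1$. For square-integrable $g$,
\[
\Var\EE[g(\theta_s)\mid\theta_u]\le\frac{3s}u\Var g(\theta_s),\qquad\Var\EE[g(\theta_u)\mid\theta_s]\le\frac{3s}u\Var g(\theta_u).
\]
\end{lemma}

\begin{proof}
Put $z=s/u$ and $\Phi(y)=\EE[g(\theta_s)\mid\theta_u=y]$. The conditional law is $\cN(zy,s(1-z)I)$, so
\[
|\nabla\Phi(y)|^2\le\frac{z^2}{s(1-z)}\Var(g(\theta_s)\mid\theta_u=y).
\]
Since $C_P(\rho_u)\le2u^2+u\le3u$, we get $\Var\Phi\le\frac{3z}{1-z}(\Var g-\Var\Phi)$. Rearranging proves the first bound. The second follows because the two conditional expectation operators are adjoint.
\end{proof}

\subsection{Robust mean estimation}

\begin{lemma}[\cite{DKK,SCV}]\label{lem:robust}
There are a universal $\beta\in(0,1/4]$ and an algorithm, using $\poly(d,\log(1/\delta))$ samples and time, with the following guarantee. Suppose it is given $r$, $\delta$, and independent samples from a law within total variation distance $\beta$ of a law with mean $m$ and covariance $\preceq r^2I$. Then its output is within $r$ of $m$ with probability at least $1-\delta$.
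\end{lemma}

The cited works give error $O(r\sqrt\beta)$ with probability $9/10$. The form above follows by taking $\beta$ small, repeating $O(\log(1/\delta))$ times, and returning an estimate that is close to a majority of the others.

\subsection{Discretizing the last interval}

The next lemma adapts the adjoint argument of \cite[Lemma A.1]{GMRR} to an Euler scheme. For $v=e^{2t}-1$, put $U_v=e^tZ_t$. This is a standard Brownian motion started from $p$. Its score is $\sigma_v(y)=e^{-t}\nabla\log p_t(e^{-t}y)$, and we define $\wh\sigma_v$ from $\wh s_t$ in the same way. The Euler scheme with step $\kappa$ starts from $e^{t_0}$ times a draw from $\nu$. It moves from $v=e^{2t_0}-1$ down to $0$ by
\[
U_{v-\kappa}\sim\cN\bigl(U_v+\kappa\wh\sigma_v(U_v),\kappa I\bigr).
\]

\begin{lemma}\label{lem:euler}
If $\kappa\,\EE_p|\nabla\log p|^2\le\eps^2$, the output law $\wh p$ of this scheme satisfies
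\[
|\EE_{\wh p}f-\EE_pf|\le\TV(\nu,p_{t_0})+2\eps\sqrt{1+\log C_f}+2\eps+2\eps^2t_0.
\]
\end{lemma}

\begin{proof}
By data processing we may assume $\nu=p_{t_0}$. As $v$ decreases, the true process has drift $\sigma_v(U_v)$ and is driven by a standard Brownian motion $W$. The interpolated scheme has drift $\wh\sigma_{\bar v}(U_{\bar v})$, where $\bar v$ is $v$ rounded up to the grid. Write the difference of drifts as $e_v=e'_v+e''_v$, where $e'_v$ is the score error at $\bar v$. Under the true law, $\|e'_v\|_2^2\le\eps^2/(1+v)$. Moreover $\int\|e''_v\|_2^2\,dv\le\eps^2$, because $\sigma_v(U_v)=\EE[\nabla\log p(U_0)\mid U_v]$ is a reverse martingale.

Both path laws are equivalent to that of a Brownian motion with the same initial law. Their likelihood ratio $\mathcal L$ satisfies $\log\mathcal L=\int\langle e_v,dW\rangle-\frac12\int|e_v|^2\,dv$. Since $0\le f\le1$, we have $f(\mathcal L-1)\le f\log\mathcal L+(\mathcal L-1-\log\mathcal L)$.

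Put $f_t(x)=\EE[f(Z_0)\mid Z_t=x]$ and $F_v(y)=f_t(e^{-t}y)$. The martingale $F_v(U_v)$ ends at $f(U_0)$ and has integrand $\nabla F_v(U_v)$. Taking expectations and applying It\^o's isometry gives
\[
\EE_{\wh p}f-\EE_pf\le\int\|e_v\|_2\|\nabla F_v\|_2\,dv+\frac12\int\|e_v\|_2^2\,dv.
\]
The last term is at most $2\eps^2t_0+\eps^2$. In the first, $e''$ contributes at most $\eps/2$, since $\int\|\nabla F_v\|_2^2\,dv\le\Var_p(f)\le1/4$. After changing variables, $e'$ contributes at most $2\eps\int_0^{t_0}\|\nabla f_t(Z_t)\|_2\,dt$. By \cite[Lemma B.5]{GMRR}, this integral is at most $2\sqrt{(1+\log C_f)\Var_p(f)}\le\sqrt{1+\log C_f}$. Applying the same argument to $1-f$ gives the other direction.
\end{proof}

\end{document}
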